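# Sharp Limits on Fixed-Length Synchronization for Distributed Bandits with Many More Arms than Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $J$ anonymous players who share $K$ Bernoulli arms, cannot sense collisions, and must hold distinct identifiers in $\{1,\dots,J\}$ after a fixed number of rounds. Let $\Lambda=\sum_k\log\frac1{1-\mu_k}$. If the means are known only up to a permutation, we prove that no scheme has a worst-case error exponent above $2\Lambda/K$. We then construct a scheme that uses no information on the means and attains $(2-o(1))\Lambda/K$ as $K\to\infty$, provided the means are bounded away from one and only $o(K/J)$ of them are nonzero.

For $J=o(K)$, the same scheme is asymptotically minimax optimal over all instances, sparse or not, whose best mean is at least a fixed $m\in(0,1)$. On this class, error probability $1/T$ takes $(1+o(1))K\log T/(2\log\frac1{1-m})$ rounds, as $T\to\infty$ and then $K\to\infty$. The leading term does not depend on $J$, and is at least 16 times smaller than that of the two-player scheme of Zhang, Miyamoto, Combes and Yang. For two players and a single nonzero mean $m<1$, we find the exact exponent for every $K$.

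**Index Terms:** Multi-player bandits, symmetry breaking, error exponents, list decoding.

## I. Introduction

In a multi-player bandit without collision sensing, $J$ players repeatedly choose among $K$ arms. A player who is alone on arm $k$ receives a Bernoulli reward of mean $\mu_k$. Players who share an arm receive zero, and each player sees only its own rewards. Many algorithms open with a synchronization phase that gives the players distinct identifiers [2]–[4].

Zhang, Miyamoto, Combes and Yang [1] treat this phase, for $J=2$, as communication over the bandit channel [5]. The players draw random names and exchange them using a combinatorial-pair code and a universal decoder. After $n$ rounds, the guaranteed error exponent is $E^{\rm CP}/2$, where

$$E^{\rm CP}=-\log\Big(1-\frac1{2K}\sum_k\big(1-\sqrt{1-\mu_k}\big)\Big).$$

This yields an initialization regret of about $8K\log T$ over a horizon $T$. A matching lower bound appeared in the conference version of [1] and was later withdrawn. This leaves open how much shorter the phase can be when the good arms are unknown.

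Subsequent work [6] studies symmetry breaking over a *known* channel. It proves general converses and shows that interaction can beat name decoding. It also finds the exponent $-\log(1-m/2)$ for two players, one arm of mean $m$ and one arm of mean zero. It does not treat universal decoding, and it leaves the dependence on $J$ open.

We determine the optimal length for unknown arms, including its leading constant, when $K$ is large compared with $J$. Table I gives the comparison, with $\lambda(m)=\log\frac1{1-m}$.

**Table I.** Rounds needed for error probability of order $1/T$, divided by $\log T$, in the worst case over instances with best mean at least $m\in(0,1)$. We let $T\to\infty$ and then $K\to\infty$.

| Reference | Players | Length$/\log T$ |
|---|---|---|
| [4] (stops adaptively, needs neither $m$ nor $J$) | $J<K$ | $O(K^2/m)$ |
| [1] | $J=2$ | $\sim 4K/(1-\sqrt{1-m})\ \ge\ 8K/\lambda(m)$ |
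| This work, scheme | $J=o(K)$ | $\sim K/(2\lambda(m))$ |
| This work, lower bound | $2\le J\le K$ | $\ge K/(2\lambda(m))$ |

The lower bound comes from the event that *two* players are never rewarded. It is exponentially more likely that just *one* player misses every good arm, so an optimal scheme must succeed in that case. Such a player may have been rewarded on very weak arms, and without knowing the means it cannot tell that these arms are weak. In our scheme another player locates it and forces its identifier through collisions.

*Our Contributions:*

1. We bound the exponent of every fixed-length scheme by $2\Lambda/K$ when the means are known only up to a permutation (Theorem 1).
2. For two players, we find the exact exponent on the one-good-arm instances used in the withdrawn bound, for every $K$ and $m\in(0,1)$ (Theorem 2).
3. We give a universal scheme (Theorem 4). As $K\to\infty$, it matches Theorem 1 for $o(K/J)$ nonzero means bounded away from one, and gives the length in Table I for $J=o(K)$ (Corollary 9). Some restriction on the means is necessary for matching Theorem 1 (Proposition 3).
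4. Suppose that synchronization rounds are charged in full, as in the upper bound of [1], and that the means are known up to a permutation. We show that the optimal worst-case regret is then $(\frac12+o(1))K\log T$ for $J=o(\sqrt K)$ (Theorem 10).

Several ingredients come from earlier work. The all-zero event and the random good arm appear in the withdrawn proof sketch of [1], and collisions of i.i.d. identifiers underlie the converses of [6]. Our windows of arms generalize the pairs of [1]. Discarding only those codewords that are inconsistent with the observations is classical [8], [9], and selecting the first element of a set under a random permutation is due to Broder [10]. The closest precedent for our list mechanism is Gan's initialization for adversarial bandits [7], in which a coordinator prunes candidate indices to a short list and then addresses the whole list. There the players are already labeled, and error exponents are not studied.

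*Notation:* Logarithms are natural and $[n]=\{1,\dots,n\}$. The sorted means are $\mu_{(1)}\ge\dots\ge\mu_{(K)}$. We write $\lambda_k=\lambda(\mu_k)$, $\Lambda=\sum_k\lambda_k$ and $\mu(A)=\sum_{k\in A}\mu_k$. The binary relative entropy is $\mathrm{kl}(\cdot\|\cdot)$.

## II. Bandit Channel and Minimax Exponent

Let $2\le J\le K$, and let $\xi_{t,k}\sim\mathrm{Bernoulli}(\mu_k)$ be independent. A player who is alone on arm $k$ in round $t$ observes $\xi_{t,k}$. A player who shares its arm observes $0$.

In a *scheme of length $n$*, the players hold i.i.d. private seeds and apply the same rules. Each action is a function of the player's seed and past observations. So is the identifier $Z_j\in[J]$ chosen after round $n$. The rules may depend on $J$, $K$ and $n$. We write $P_e(\mu)$ for the probability that two identifiers coincide. For $J=2$ this is the model of [1].

Prior information is described by a class $\mathcal M$ of mean vectors. Define

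$$P_n^\star(\mathcal M)=\inf_{\text{schemes}}\ \sup_{\mu\in\mathcal M}P_e(\mu).$$

Let $\underline E(\mathcal M)$ and $\overline E(\mathcal M)$ be the lower and upper limits of $-\frac1n\log P_n^\star(\mathcal M)$ as $n\to\infty$. We use two classes:

- $\mathrm{Perm}(\mu)$ is the set of permutations of $\mu$. It corresponds to knowing the empirical distribution of the means, as in [1, Thm. 7].
- $\mathcal M_m=\{\mu\in[0,1]^K:\mu_{(1)}\ge m\}$.

## III. Converse Bounds

For a seed $\omega$, let $x_1(\omega),\dots,x_n(\omega)$ and $z(\omega)$ be the actions and the identifier of a player who observes only zeros.

**Theorem 1 (General converse).** *For all $2\le J\le K$, $\mu\in[0,1)^K$ and $n$,*

$$P_n^\star(\mathrm{Perm}(\mu))\ge\frac1J\,e^{-2n\Lambda/K}.$$

*Proof.* Let $\omega,\omega'$ be the seeds of two players. If $\xi_{t,x_t(\omega)}=\xi_{t,x_t(\omega')}=0$ for all $t$, both observe only zeros, whatever the others do. Hence

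$$P_e(\mu)\ge\mathbb E\Big[\mathbb 1\{z(\omega)=z(\omega')\}\exp\Big(-\sum_{t=1}^n\big(\lambda_{x_t(\omega)}+\lambda_{x_t(\omega')}\big)\Big)\Big].$$

Average over the $K$ cyclic shifts of $\mu$. For fixed seeds, the sum in the exponent averages to $2n\Lambda/K$ and the indicator does not change. By Jensen's inequality, the average error probability is at least $\mathbb P\{z(\omega)=z(\omega')\}e^{-2n\Lambda/K}$. Two i.i.d. variables in $[J]$ coincide with probability at least $1/J$. ∎

**Theorem 2 (Exact exponent for one good arm).** *Let $J=2$, $m\in(0,1)$ and $\mu=(m,0,\dots,0)$. Define*

$$E_K(m)=\max_{0<p<1}\Big\{-\log\big(1-2mp(1-p)\big)-2\,\mathrm{kl}(1/K\,\|\,p)\Big\}.$$

*If $K$ divides $n$, then*

$$\tfrac12e^{-nE_K(m)}\le P_n^\star(\mathrm{Perm}(\mu))\le(n+1)^2e^{-nE_K(m)}.$$

*Since $P_n^\star$ is nonincreasing in $n$, both exponents equal $E_K(m)$.*

*Proof.* For signed measures on $\{0,1\}^n$, put

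$$\langle P,Q\rangle=\sum_{v,v'}P(v)Q(v')(1-m)^{d_H(v,v')},$$

where $d_H$ is the Hamming distance. This form is positive definite, because its matrix is a tensor power of a positive definite $2\times2$ matrix. Write $\alpha=1/K$, $\nu=\mathrm{Bernoulli}(p)^{\otimes n}$ and $\zeta=1-2mp(1-p)$. Then $\langle\nu,\nu\rangle=\zeta^n$.

*Lower bound.* Suppose $k$ is the good arm. Let $P^k$ be the law of $(\mathbb 1\{x_t(\omega)=k\})_{t\le n}$, and split it as $P^k_1+P^k_2$ according to $z(\omega)$. The probability that both players see only zeros and choose the same identifier is

$$\langle P_1^k,P_1^k\rangle+\langle P_2^k,P_2^k\rangle\ge\tfrac12\langle P^k,P^k\rangle\ge\tfrac12\langle P^k,\nu\rangle^2\zeta^{-n},$$

by convexity and Cauchy–Schwarz. If $N_k$ counts the rounds with $x_t(\omega)=k$, then

$$\langle P^k,\nu\rangle=\mathbb E\big[(1-mp)^{n-N_k}(1-m(1-p))^{N_k}\big].$$

Since $\sum_kN_k=n$, Jensen's inequality shows that the error probability, averaged over $k$, is at least

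$$\tfrac12\Big[(1-mp)^{2(1-\alpha)}\,(1-m(1-p))^{2\alpha}/\zeta\Big]^n.$$

By continuity, some $p\in(0,1)$ satisfies $p(1-m(1-p))=\alpha\zeta$. It then also satisfies $(1-p)(1-mp)=(1-\alpha)\zeta$. For this $p$, the bracket equals $\zeta e^{2\mathrm{kl}(\alpha\|p)}\ge e^{-E_K(m)}$.

*Upper bound.* Each player draws uniformly a sequence in which every arm appears $n/K$ times. It follows the sequence until its first reward and then stays on that arm, as in musical chairs [2], [6]. It outputs $1$ if it was ever rewarded and $2$ otherwise.

The first rewarded player blocks the other, so the scheme fails only if nobody is rewarded. This has probability $\langle U,U\rangle$, where $U$ is uniform on the binary vectors of weight $n/K$. For every $p$, these vectors have $\nu$-probability at least $e^{-n\mathrm{kl}(\alpha\|p)}/(n+1)$ [11, Ch. 2]. Hence $U\le(n+1)e^{n\mathrm{kl}(\alpha\|p)}\nu$ pointwise, and

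$$\langle U,U\rangle\le(n+1)^2e^{2n\mathrm{kl}(\alpha\|p)}\zeta^n.$$

Optimizing over $p$ completes the proof. ∎

Theorem 1 is not tight for every $\mu$. When all means are equal, the next bound limits the two-player exponent to $\Lambda/K$.

**Proposition 3 (A bound for dense instances).** *For $J=2$, every scheme satisfies $P_e(\mu)\ge\frac13(1-\mu_{(1)})^n$ for every $\mu$.*

*Proof.* Run three copies of the two-player rules on the same arms, with collisions among all three. Two of the three identifiers coincide, so $Z_1=Z_2$ with probability at least $1/3$ by symmetry.

Call $\xi_{t,k}$ hidden if, in round $t$, arm $k$ is played by copy 3 and by exactly one other copy. There is at most one hidden variable per round, and none is observed. Given the seeds and all observations, the hidden variables therefore all vanish with probability at least $(1-\mu_{(1)})^n$. In that case, removing copy 3 changes no observation of copies 1 and 2. ∎

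## IV. A Universal Synchronization Scheme

Fix $\eta\le1/10$ with $1/\eta$ a positive integer, and an integer $g\ge1$, such that

$$gJ\le10^{-5}\eta^{12}K.\tag{1}$$

Set

$$f=176J\eta^{-6},\qquad \ell=177J\eta^{-6},\qquad L=\lfloor K/g\rfloor.$$

Then $\ell\ge f+J$, and (1) gives

$$g\le K/2,\qquad K\ge4J\eta^{-3},\qquad L\ge f\ge2J,\qquad \eta^6K\ge384\,\ell g.\tag{2}$$

The scheme has six phases. The first consists of $r=\lfloor(1-5\eta)n/K\rfloor$ epochs of $K$ rounds. Each of the others lasts $n'=\lfloor\eta n\rfloor$ rounds, which we call slots. Leftover rounds are ignored.

### A. Exploration and names

**Phase 1 (exploration).** In each epoch, each player visits all arms in a fresh, private, uniformly random order. Let $N_j(A)$ be the total reward of player $j$ on the arms in $A$. The player records:

- its *home* $G_j$, a set of $g$ arms maximizing $N_j(\cdot)$;
- its *score* $V_j=N_j(G_j)$;
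- its *stamp*, which is the round and arm of its first reward, or a blank if it has none.

Its *name* $u_j$ is the triple (score, stamp, home). Two players cannot have the same non-blank stamp. There are at most $(n+1)(nK+1)2^K$ possible names. We order them by score, with ties broken by a fixed total order, and write $G_u$ for the home in name $u$.

### B. Codebook

A *packet* is a pair $\pi=(\mathcal D,\mathcal C)$ of sets of at most $\ell$ names each. We call $\mathcal D$ its addressees and $\mathcal C$ its content.

The codebook is one fixed realization of the following ensemble, to be chosen in Lemma 6. The slots $t\in[n']$ are generated independently, using independent draws within each slot.

- Draw a uniform ordering of the arms, and let the *window* $W_t$ consist of its first $L$ arms. For each name $u$, with probability $1/J$ let $x_t(u)$ be the first arm of $G_u$ in this ordering. Otherwise let $x_t(u)$ be uniform on $W_t$.
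- Declare each name $u$ *open* with probability $1/(6\ell)$. Draw a home arm $a_t(u)$ uniformly from $G_u$ and a parking arm $b_t(u)$ uniformly from $[K]$.
- For each packet $\pi$, draw a fair bit $c_t(\pi)$.

### C. Lists

**Phase 2 (lists).** Player $j$ plays $x_t(u_j)$ in slot $t$. It discards a name $u\ne u_j$ if it is rewarded in some slot with $x_t(u)=x_t(u_j)$. If at most $\ell$ names remain, they form its list $\mathcal L_j$. Otherwise it sets $\mathcal L_j=\{u_j\}$.

### D. Broadcasts

For a packet $\pi=(\mathcal D,\mathcal C)$ and $v\in\mathcal D$, call $t$ a *$(\pi,v)$-slot* if $c_t(\pi)=1$ and $v$ is the only open name in $\mathcal D$.

In a *broadcast*, each player $j$ may send one packet $\pi$, with addressees in $\mathcal L_j\setminus\{u_j\}$. In slot $t$ it applies the first rule that fits:

1. If it is sending $\pi$ and $t$ is a $(\pi,v)$-slot, it plays $a_t(v)$.
2. If $u_j$ is open, it plays $a_t(u_j)$.
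3. Otherwise it parks on $b_t(u_j)$.

Player $j$ *hears* a packet $\pi$ if $u_j$ is an addressee of $\pi$ and there is no $(\pi,u_j)$-slot in which it is rewarded on $a_t(u_j)$. It may hear packets that nobody sent.

### E. Identifiers

**Phase 3 (election).** Each player $j$ broadcasts $(\{v\in\mathcal L_j:v<u_j\},\emptyset)$. A player who hears no packet becomes a *leader*.

**Phase 4 (announcement).** A leader $j$ broadcasts $(\mathcal L_j\setminus\{u_j\},\{u_j\})$, and non-leaders send nothing. If a non-leader $i$ hears exactly one packet and its content is a single name, it calls that name $\hat u_i$. Otherwise it sets $\hat u_i=u_i$.

**Phase 5 (roll call).** A leader $j$ plays $a_t(u_j)$ in every slot. A non-leader $i$ plays $a_t(\hat u_i)$ when $u_i$ is open, and parks otherwise. The leader strikes out every name of $\mathcal L_j\setminus\{u_j\}$ that is open in a slot where the leader is rewarded. Let $\mathcal C_j$ consist of the $J-1$ largest names of $\mathcal L_j$ not struck out, or all of them if fewer remain.

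**Phase 6 (assignment).** A leader $j$ broadcasts $(\mathcal L_j\setminus\{u_j\},\mathcal C_j)$, using its full list from Phase 2, and outputs $1$. Non-leaders send nothing. A non-leader outputs $i<J$ if it hears exactly one packet and its own name is the $i$-th largest in that packet's content. In every other case it outputs $J$.

## V. Random Codes and Error Analysis

Let $\bar\mu_k=\min\{\mu_k,1-\eta\}$ and $\bar\lambda_k=\lambda(\bar\mu_k)$. Then

$$\bar\mu_k\le\bar\lambda_k\le\mu_k/\eta,\qquad e^{\bar\lambda_k}\le1/\eta.\tag{3}$$

Let $S$ be a set of $g$ arms with the largest means, and put $H=\sum_{k\in S}\bar\lambda_k$.

**Theorem 4 (Universal error bound).** *Assume (1). There are constants $C,n_0$, depending only on $J,K,g,\eta$, such that for each $n\ge n_0$ one codebook gives*

$$P_e(\mu)\le n^C\exp\big(-(2-15\eta)\,nH/K\big)\qquad\text{for all }\mu\in[0,1]^K.$$

The proof uses four lemmas. We may assume $H>0$. Below, $\mathrm{poly}(n)$ denotes a polynomial depending only on $J,K,g,\eta$. There are at most $\mathrm{poly}(n)$ names and packets.

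**Lemma 5 (At most one player has a poor home).** *Except with probability $J^22^Ke^{-(2-5\eta)rH}$, the names are distinct and every player other than the one with the smallest name satisfies $\mu(G_j)>\eta^5H$.*

*Proof.* If the conclusion fails, there are players $i\ne j$ and a set $A$ with $\mu(A)\le\eta^5H$ such that

$$N_i(S)+N_j(S)\le2N_j(A).\tag{4}$$

Indeed, two players with the same name have no rewards, and then $A=\emptyset$ works. Otherwise, let $i$ have the smallest name, let $j$ violate the conclusion, and take $A=G_j$. Then $N_i(S)\le V_i\le V_j$ and $N_j(S)\le V_j=N_j(A)$.

Fix $i,j,A$ and put $z=\eta^2$. The epochs are i.i.d., so Markov's inequality bounds the probability of (4) by $\Phi^r$, where $\Phi$ is the one-epoch expectation of

$$z^{N_i(S)+N_j(S\setminus A)-2N_j(A)}.$$

Condition on the orders used by all players in the epoch. The rewards are then independent. By (3), a collision-free visit to arm $k$ counted in $N_i(S)$ or $N_j(S\setminus A)$ contributes the factor

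$$1-(1-z)\mu_k\le e^{-\bar\lambda_k}\big(1+z\bar\mu_ke^{\bar\lambda_k}\big)\le e^{-(1-\eta)\bar\lambda_k}.$$

A visit with a collision contributes $1$. The visits of $j$ to $A$ together contribute at most $\exp(\eta^{-4}\mu(A))\le e^{\eta H}$. Also $\sum_{k\in A}\bar\lambda_k\le\eta H$ by (3).

Let $I_{i,k}$ indicate that $i$ collides on arm $k$, and put $D_i=\sum_{k\in S}\bar\lambda_kI_{i,k}$. The bounds above give

$$\Phi\le e^{-(2-4\eta)H}\,\mathbb Ee^{D_i+D_j}\le e^{-(2-4\eta)H}\,\mathbb Ee^{2D_i},$$

where the last step uses Cauchy–Schwarz and symmetry.

Given the orders of the other players, they occupy each arm in at most $J-1$ rounds of the epoch. For $B\subseteq S$ we have $|B|\le K/2$, so

$$\mathbb P\{I_{i,k}=1\ \text{for all }k\in B\}\le\frac{(J-1)^{|B|}}{K(K-1)\cdots(K-|B|+1)}\le\Big(\frac{2J}K\Big)^{|B|}.$$

Expand $e^{2D_i}=\prod_{k\in S}\big(1+(e^{2\bar\lambda_k}-1)I_{i,k}\big)$ and use $e^{2\bar\lambda_k}-1\le2\bar\lambda_k\eta^{-2}$. With (2), this gives

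$$\mathbb Ee^{2D_i}\le\prod_{k\in S}\Big(1+\frac{4J\bar\lambda_k}{K\eta^2}\Big)\le e^{\eta H}.$$

Thus $\Phi\le e^{-(2-5\eta)H}$. A union bound over $i,j,A$ completes the proof. ∎

**Lemma 6 (Choice of the codebook).** *For all large $n$, some codebook has both of the following properties.*

*(a) Take a name $w$, an arm $k\in G_w$, a set $\mathcal T$ of $J-1$ other names, and a set $F$ of at most $f$ names outside $\mathcal T\cup\{w\}$. At least $n'|F|/(88JK)$ slots satisfy*

$$x_t(w)=k,\qquad x_t(u)\ne k\ \text{ for all }u\in\mathcal T,\qquad x_t(u)=k\ \text{ for some }u\in F.$$

*(b) Take a name $w$, an arm $k\in G_w$, a set $\mathcal T$ of $J-1$ names, a set $\mathcal B$ of at most $3\ell$ names, a name $v\in\mathcal B$, and packets $\pi\ne\pi'$. In at least $n'/(192\,\ell g)$ slots, $v$ is the only open name in $\mathcal B$ and*

$$a_t(w)=k,\qquad b_t(u)\ne k\ \text{ for all }u\in\mathcal T,\qquad c_t(\pi)=1,\qquad c_t(\pi')=0.$$

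*Proof.* We first bound the probability of each event in one slot.

For (a), assume $F\ne\emptyset$. We use $1-e^{-x}\ge x/2$ on $[0,1]$. The window meets $G_w$ with probability at least $1-(1-g/K)^L\ge gL/(2K)$. By symmetry, $k$ is the first arm of $G_w$ and lies in the window with probability at least $L/(2K)$. Given such an ordering, the following three events are independent:

- $x_t(w)=k$, which has probability at least $1/J$.
- All names in $\mathcal T$ avoid $k$, which has probability at least $[(1-1/J)(1-1/L)]^{J-1}\ge1/(2e)$.
- Some name in $F$ uses $k$, which has probability at least $1-(1-\frac1{2L})^{|F|}\ge|F|/(4L)$.

The event in (a) therefore has probability at least $|F|/(16eJK)\ge|F|/(44JK)$.

By independence, the event in (b) has probability at least

$$\frac1{6\ell}\Big(1-\frac1{6\ell}\Big)^{3\ell}\cdot\frac1g\cdot\Big(1-\frac JK\Big)\cdot\frac14\ \ge\ \frac1{96\,\ell g}.$$

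These bounds do not depend on $n$. By Chernoff's inequality, an event of probability at least $p$ occurs in fewer than $n'p/2$ slots with probability at most $e^{-n'p/8}$. There are only $\mathrm{poly}(n)$ events, so a union bound proves the lemma. ∎

Fix this codebook, which does not depend on $\mu$. Condition on an outcome of Phase 1 that satisfies the conclusion of Lemma 5. Number the players so that $u_1>\dots>u_J$, and call players $1,\dots,J-1$ *informed*. A name is *true* if some player holds it, and *false* otherwise.

Within each later phase, all actions are determined by the preceding phases, while the variables $\xi_{t,k}$ are fresh. A prescribed collection of these variables, containing $n_k$ from arm $k$, vanishes with probability at most $\exp(-\sum_kn_k\mu_k)$. Put

$$\delta_n=\exp\big(-2n'H/(\eta K)\big).$$

For an informed player $j$, the last inequality of (2) gives

$$\exp\Big(-\frac{n'\mu(G_j)}{192\,\ell g}\Big)\le\delta_n.\tag{5}$$

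**Lemma 7 (The lists are short).** *Except with probability $\mathrm{poly}(n)\delta_n$, every informed player's list contains all true names, and $\mathcal A=\bigcup_{j\le J}\mathcal L_j$ has at most $2\ell$ elements.*

*Proof.* A true name is never discarded, because two players on the same arm get no reward.

Let $F_1,\dots,F_{J-1}$ be sets of false names with $\sum_j|F_j|=f$. Apply Lemma 6(a) with $w=u_j$, $F=F_j$, each $k\in G_j$, and $\mathcal T$ the other true names. In each resulting slot, $j$ is alone on arm $k$, and a reward makes it discard a member of $F_j$. Since $j$ is alone, different players' slots involve different variables $\xi_{t,k}$. The probability that every $j<J$ retains all of $F_j$ is thus at most

$$\exp\Big(-\sum_{j<J}\frac{n'|F_j|\,\mu(G_j)}{88JK}\Big)\le\exp\Big(-\frac{n'f\eta^5H}{88JK}\Big)=\delta_n.$$

There are $\mathrm{poly}(n)$ choices of these sets. Outside the union of the corresponding events, the informed players retain fewer than $f$ false names in total. None of their lists then overflows, and their union has at most $J+f\le\ell$ elements. Finally, $|\mathcal L_J|\le\ell$ by construction. ∎

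From now on, we also condition on an outcome of Phase 2 that satisfies the conclusion of Lemma 7.

**Lemma 8 (Broadcasts).** *In any broadcast:*

*(i) Every player, informed or not, hears each sent packet addressed to it.*

*(ii) Suppose $j$ is informed and at most one sent packet is addressed to it. Then $j$ hears no packet that was not sent, except with probability $\mathrm{poly}(n)\delta_n$.*

*Proof.* The sender of $\pi$ occupies $a_t(u_j)$ in every $(\pi,u_j)$-slot, so $j$ cannot be rewarded there. This proves (i).

For (ii), fix a packet $\pi=(\mathcal D,\mathcal C)$ with $u_j\in\mathcal D$ that was not sent. Let $\pi'$ be the sent packet addressed to $j$, or any packet other than $\pi$ if there is none. Apply Lemma 6(b) with $v=w=u_j$, $\mathcal B=\mathcal A\cup\mathcal D$, each $k\in G_j$, and $\mathcal T$ the other true names.

Each resulting slot is a $(\pi,u_j)$-slot. In it, $u_j$ is the only open name in $\mathcal A$ and $c_t(\pi')=0$, so no player applies rule 1. Player $j$ plays $k$, and all other players park elsewhere. Hence $j$ hears $\pi$ only if all the corresponding variables $\xi_{t,k}$ vanish. By (5), this has probability at most $\delta_n$. A union bound over $\pi$ proves (ii). ∎

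*Proof of Theorem 4.* We follow Phases 3–6 in order, each time excluding an event of conditional probability at most $\mathrm{poly}(n)\delta_n$.

In Phase 3, player 1 addresses all other players, so none of them becomes a leader by Lemma 8(i). Nobody addresses player 1, since $u_1$ is the largest true name. By Lemma 8(ii), player 1 becomes the unique leader.

In Phase 4 only one packet is sent, and it addresses all non-leaders. Lemma 8 gives $\hat u_i=u_1$ for every informed non-leader $i$.

In Phase 5, an informed non-leader collides with the leader whenever its name is open, so its name is not struck out. For a false name $v\in\mathcal L_1$, apply Lemma 6(b) with $w=u_1$, each $k\in G_1$, $\mathcal B=\mathcal A$, $\mathcal T=\{u_2,\dots,u_J\}$ and any two distinct packets. In the resulting slots, $v$ is open and all non-leaders park away from the leader. By (5), $v$ survives with probability at most $\delta_n$.

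After a union bound over $v$, the surviving names are $u_1,\dots,u_{J-1}$ and possibly $u_J$. In either case, $\mathcal C_1=\{u_1,\dots,u_{J-1}\}$.

In Phase 6, each informed non-leader $i$ hears exactly the leader's packet and outputs $i$. Player $J$ also hears this packet, by Lemma 8(i). If it hears other packets as well, it outputs $J$. If it does not, it again outputs $J$, because $u_J\notin\mathcal C_1$. The identifiers are therefore distinct.

Altogether,

$$P_e(\mu)\le J^22^Ke^{-(2-5\eta)rH}+\mathrm{poly}(n)\,\delta_n.$$

We have $r\ge(1-5\eta)n/K-1$, $n'\ge\eta n-1$ and $H\le g\log(1/\eta)$. Since $(2-5\eta)(1-5\eta)\ge2-15\eta$, the theorem follows. ∎

**Corollary 9 (Sharp minimax exponents).** *For every $\epsilon\in(0,1)$ and $\bar m\in(0,1)$, there is $\gamma>0$ such that the following hold whenever $2\le J\le\gamma K$.*

*(a) If $\mu\in[0,\bar m]^K$ has at most $\gamma K/J$ nonzero entries, then*

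$$(2-\epsilon)\frac\Lambda K\le\underline E(\mathrm{Perm}(\mu))\le\overline E(\mathrm{Perm}(\mu))\le\frac{2\Lambda}K.$$

*(b) For every $m\in(0,\bar m]$,*

$$(2-\epsilon)\frac{\lambda(m)}K\le\underline E(\mathcal M_m)\le\overline E(\mathcal M_m)\le\frac{2\lambda(m)}K.$$

*A single sequence of schemes, independent of $\mu$ and $m$, attains all these lower bounds.*

*Proof.* Choose $\eta\le\min\{1/10,\epsilon/15,1-\bar m\}$ with $1/\eta$ an integer. Set $\gamma=10^{-5}\eta^{12}$ and $g=\lfloor\gamma K/J\rfloor$. In Theorem 4 we then have $H=\Lambda$ in case (a), and $H\ge\lambda(m)$ throughout $\mathcal M_m$ in case (b). The upper bounds follow from Theorem 1, applied in case (b) to $(m,0,\dots,0)$. ∎

Part (b) gives the lengths in Table I. On $\mathcal M_m$, the ratio of the length used in [1] to the optimal length tends, as $K\to\infty$, to

$$\frac{8\lambda(m)}{1-\sqrt{1-m}}\ \ge\ 16.$$

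The inequality follows from $1-e^{-\lambda/2}\le\lambda/2$.

## VI. Regret Analysis

The upper bound in [1, Thm. 5] gives no credit for rewards collected during synchronization. It is therefore also a bound on the *fully charged regret*

$$\widetilde{\mathcal R}(\mu,T)=\big(n+(T-n)P_e(\mu)\big)\sum_{j\le J}\mu_{(j)},$$

which dominates the initialization regret $\mathcal R_{\rm init}$ of [1]. Let $\widetilde{\mathcal R}^\star(\mu,T)$ be the infimum, over $n\le T$ and all schemes of length $n$, of the maximum of $\widetilde{\mathcal R}$ on $\mathrm{Perm}(\mu)$.

**Theorem 10 (Minimax fully charged regret).** *For all $2\le J\le K$,*

$$\sup_\mu\ \liminf_{T\to\infty}\frac{\widetilde{\mathcal R}^\star(\mu,T)}{\log T}\ge\frac K2.$$

*For every $\epsilon>0$ there is $\gamma>0$ such that, if $J^2\le\gamma K$,*

$$\sup_\mu\ \limsup_{T\to\infty}\frac{\widetilde{\mathcal R}^\star(\mu,T)}{\log T}\le\Big(\frac12+\epsilon\Big)K.$$

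*Proof.* For the lower bound, take $\mu=(m,0,\dots,0)$ with $m\in(0,1)$, and fix $\theta\in(0,1)$. If $n\ge\theta K\log T/(2\lambda(m))$, the regret is at least $\theta mK\log T/(2\lambda(m))$. Otherwise Theorem 1 gives a permutation with $P_e\ge T^{-\theta}/J$, and the regret is at least $mTP_e\ge mT^{1-\theta}/J$. The lower limit is thus at least $\theta mK/(2\lambda(m))$. Let $\theta\to1$ and $m\to0$.

For the upper bound, fix $\mu\ne0$. Apply Theorem 4 with $g=J$ and

$$n=\Big\lceil\frac{K\log T}{(2-16\eta)H}\Big\rceil.$$

Then $TP_e\to0$ on $\mathrm{Perm}(\mu)$. By (3), $H\ge(1-\eta)\sum_{j\le J}\mu_{(j)}$. The upper limit is therefore at most $K/((2-16\eta)(1-\eta))$. Take $\eta$ small and $\gamma=10^{-5}\eta^{12}$. ∎

For two players and large $K$, the constant $8$ in [1, Cor. 6] can thus be replaced by $\frac12+o(1)$, and by nothing smaller under the same accounting. The upper bound also applies to $\mathcal R_{\rm init}$. The lower bound does not, so it does not reinstate the withdrawn theorem in its original form.

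## VII. Numerical Results

Table II evaluates the formulas for $J=2$ and $\mu=(0.5,0,\dots,0)$. The case $K=6$ is the endpoint $\alpha=0$ of [1, Fig. 3].

**Table II.** Error exponents multiplied by $K$.

| $K$ | Guarantee of [1] | Exact value (Theorem 2) | Converse (Theorem 1) |
|---|---|---|---|
| 2 | 0.076 | 0.575 | 1.386 |
| 6 | 0.074 | 1.024 | 1.386 |
| 100 | 0.073 | 1.357 | 1.386 |

On these instances the general converse is within 3% of the exact value at $K=100$. The scheme of Theorem 2 relies on there being only one nonzero mean, whereas the schemes of [1] and Section IV do not. The constants in (1) are not optimized, and Theorem 4 applies only for much larger $K$.

## VIII. Conclusion

When the good arms are unknown and sparse, the optimal synchronization exponent is asymptotically that of the event that two players miss all of them. For $J=o(K)$ and best mean at least a fixed $m\in(0,1)$, the minimax length is $(1+o(1))K\log T/(2\lambda(m))$. To leading order, synchronizing many players then takes no longer than synchronizing two, and prior information on the means is needed only to set the deadline. Our results do not determine the sharp constant for dense instances or for $J$ proportional to $K$.
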